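# Computational Aspects of Deordering Plans Repeatedly

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan can be made faster by deordering it and then releasing every action as early as possible. The resulting execution often has a deordering that the original plan did not have, so the two steps can be repeated. This article studies that loop for propositional STRIPS plans, with deorderings based on causal links and with durations written in binary. Although no round ever delays an action, it is shown that the loop may need exponentially many rounds to make any substantial gain, however the causal links are chosen. Deciding whether a given length is reached is PSPACE-complete, both for the greedy earliest-producer rule and for the best possible choices. For plans with $n$ actions, it is even PSPACE-hard to approximate the final length within $(1-\varepsilon)n$, while a factor $n$ is trivial. In contrast, if actions with opposite effects are always kept in their given order, then the greedy loop stops within $n$ rounds, and no other choices obeying this restriction give a better result.

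## 1. Introduction

A plan usually prescribes more order between its actions than its validity requires. Bäckström (1998) distinguished two remedies. A *deordering* only removes ordering constraints, while a *reordering* may change them freely. Finding the one with the shortest parallel execution is NP-complete in both cases, but the two operations differ in character. Reordering can give much faster plans. Deordering is safe, since it preserves every schedule, and useful deorderings can be found by simple greedy algorithms.

A schedule, however, is itself an ordering of the actions. When a deordered plan is scheduled, some actions overtake others, and an action may end up where it can take over the task of another one. The schedule can then be deordered in a new way and scheduled again. Each such round is cheap and delays no action, yet a sequence of rounds can reverse the order of two actions. This suggests a safe way of obtaining some of the benefits of reordering: deorder and schedule until nothing changes. How long does this take, and how difficult is it to tell what it will achieve? Earlier complexity analyses concern a single deordering or reordering, and these questions appear not to have been asked.

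It turns out that the loop can carry out any polynomial-space computation. With durations written in binary, there are plans with $n$ actions that remain almost sequential for $2^{\Omega(n)}$ rounds, whichever causal links are chosen, and that the greedy loop eventually speeds up by a factor of almost $n$. It is PSPACE-complete to decide whether such a speed-up will occur. Iterated deordering thus lies between deordering and reordering in what it can achieve, but it is harder to optimise than either, unless NP = PSPACE. The difficulty disappears if an action that adds a condition is never allowed to change places with one that deletes it.

Section 2 gives an example and Section 3 fixes the formalism. Section 4 defines the loop and presents the hardness results, which rest on a construction given in Appendix A. Section 5 identifies cases where the loop stops quickly. Earlier work is reviewed in Section 6, and Sections 7 and 8 contain a discussion and a summary.

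## 2. Example

Table 1 lists a total-order plan for a small workshop. The goal is to have a glued board, a dry floor and a polished bench. Executed sequentially, with release times $r_0$, the plan takes 18 time units.

| Action | Requires | Effects | Duration | $r_0$ | $r_1$ | $r_2$ |
|---|---|---|---|---|---|---|
| Measure | | board marked | 4 | 0 | 0 | 0 |
| Saw | board marked | board cut, bench not clean | 1 | 4 | 4 | 4 |
| Wash | | bench clean, floor washed | 2 | 5 | 5 | 0 |
| Glue | board cut, bench clean | board glued | 1 | 7 | 7 | 6 |
| Dry | floor washed | floor dry | 4 | 8 | 7 | 2 |
| Fetch | | polish at hand | 5 | 12 | 0 | 0 |
| Polish | polish at hand | bench clean and polished | 1 | 17 | 5 | 5 |

Table 1: A plan and its release times after zero, one and two rounds.

In the given order, only Wash can clean the bench between Saw and Glue. Every deordering must therefore keep the chain Measure, Saw, Wash, Dry, and the best result is the execution $r_1$, of length 11.

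In $r_1$, Polish happens to fall between Saw and Glue, and it finishes before Wash does. A second deordering can thus let Polish provide the clean bench. Wash then no longer has to wait for Saw, and the execution $r_2$ has length 7.

Note how the arrival of one action, Polish, released another one, Wash, which was not waiting for it. This pattern is the basic component of the construction in Appendix A.

## 3. Planning Formalism

The Ground TWEAK (GT) variant of propositional STRIPS will be used, as by Bäckström (1998). An action $a$ has consistent sets of literals $pre(a)$ and $post(a)$. It *consumes* the literals in $pre(a)$, *produces* those in $post(a)$ and *threatens* the negations of the latter.

A *plan* $\langle A,\prec\rangle$ is a set of actions with a strict partial order, and $n$ always denotes $|A|$. The initial state is the postcondition of an extra action $a_I$, and the goal is the precondition of an extra action $a_G$. These two are not counted in $A$, and they come first and last in every order.

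A total-order (t.o.) plan is *valid* if every consumed literal has an earlier producer with no threat in between. A plan is valid if all its topological sortings are. A *deordering* of a valid plan $\langle A,\prec\rangle$ is a valid plan $\langle A,\prec'\rangle$ with ${\prec'}\subseteq{\prec}$. It is *minimal* if it has no deordering but itself.

Each action $a\in A$ has a positive integer duration $d(a)$, written in binary. An *execution* is a function $r:A\to\mathbb N$ giving release times. The action $a$ *finishes* at $r(a)+d(a)$, and $a_I$ finishes at 0. The *length* of $r$ is the latest finishing time. An execution defines the order

$$a\prec_r b \quad\text{iff}\quad r(a)+d(a)\le r(b).$$

The *earliest execution* of a plan releases each action as soon as all its predecessors have finished. It is the pointwise least $r$ with ${\prec}\subseteq{\prec_r}$, and it can be computed in polynomial time.

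A plan may also come with a *non-concurrency relation* $\#$, listing the pairs of actions that must not overlap in time. This relation satisfies *post-exclusion* if it contains all pairs consisting of a producer of a literal and a threat to it. It satisfies *simple concurrency* if it also contains all producer–consumer and consumer–threat pairs. The loop will first be defined without such a relation. Corollary 4.8 shows that the lower bounds do not exploit this by letting an action overlap with a threat.

## 4. Iterated Deordering

### 4.1 Rounds

**Definition 4.1** *Let $r$ be an execution and let $c$ consume $p$. A producer $s$ of $p$ is* safe *for $\langle c,p\rangle$ in $r$ if $s\prec_r c$ and every threat $t\ne c$ to $p$ satisfies $t\prec_r s$ or $c\prec_r t$.*

*A* validation structure *$V$ for $r$ selects a safe producer, the* supporter*, for every such pair $\langle c,p\rangle$. The order $\prec_V$ is the transitive closure of the corresponding pairs $\langle s,c\rangle$ together with, for each threat $t\neq c$, whichever of $\langle t,s\rangle$ and $\langle c,t\rangle$ belongs to $\prec_r$.*

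This is the usual deordering by causal links. Clearly, $\langle A,\prec_V\rangle$ is a deordering of $\langle A,\prec_r\rangle$.

**Definition 4.2** *A* round *takes an execution $r$, chooses a validation structure $V$ for it and returns the earliest execution of $\langle A,\prec_V\rangle$. The round is* greedy *if every supporter finishes first among the safe producers, with ties broken by some fixed polynomial-time rule.*

*A* run *from a valid t.o. plan is a sequence $r_0,r_1,\dots$, where $r_0$ is the sequential execution of the plan and $r_{i+1}$ is obtained from $r_i$ by a round.*

The greedy choice is the earliest-producer rule of Kambhampati and Kedar (1994), applied to an execution instead of a sequence.

**Observation 4.3** *If a round takes $r$ to $r'$ using $V$, then $r'(a)\le r(a)$ for all $a$, and $V$ is also a validation structure for $r'$. Each threat stays on the same side of the consumer that it threatens.*

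**Proof:** The order $\prec_V$ is contained in both $\prec_r$ and $\prec_{r'}$, and $r'$ is the least execution with this property. □

The execution $r_0$ has a validation structure, since the last producer before each consumer is safe. Hence, a run can always be continued, and only finitely many of its rounds change anything. The greedy run is constant from the first round that changes nothing.

### 4.2 Computing the Outcome

**Definition 4.4** *The decision problems* GREEDY ITERATED DEORDERING (GID) *and* ITERATED DEORDERING (ID) *are the following.*

*Given: A valid t.o. plan, a duration function and an integer $K$.*

*Question (GID): Does the greedy run reach an execution of length at most $K$?*

*Question (ID): Does some run reach an execution of length at most $K$?*

A *monotone map* is a function $F:\{0,1\}^\nu\to\{0,1\}^\nu$ where each coordinate $F_i$ is given as a non-empty disjunction of *terms*. A term is a non-empty conjunction of unnegated variables. The following lemma says that the loop can iterate such a map exponentially many times.

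**Lemma 4.5** *Fix $0<\varepsilon<1$. Let $F$ be a monotone map, $x\in\{0,1\}^\nu$ and $k\ge1$, and let $n\ge C(k+|F|)$, where $C$ depends only on $\varepsilon$. In time polynomial in $n$, one can construct a valid t.o. plan with $n$ actions, durations of $O(n)$ bits and integers $\Lambda$ and $K$ such that*

$$\Lambda\ge(1-\varepsilon)\sum_{a\in A}d(a),\qquad \Lambda>(1-\varepsilon)\,nK,$$

*and the following hold.*

1. *In every run, the executions $r_0,\dots,r_{2^k}$ have length at least $\Lambda$.*
2. *If the first coordinate of $F^{2^k}(x)$ is 0, then all executions in all runs have length at least $\Lambda$.*
3. *If this coordinate is 1, then the greedy run reaches length at most $K$, however ties are broken.*
4. *In no execution of any run does a threat to a literal overlap with a producer or a consumer of it.*

*Furthermore, all preconditions are positive, each of them has at most one threat, and no action is redundant.*

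The construction and its analysis are given in Appendix A.

**Theorem 4.6** *For every $0<\varepsilon<1$ there is a $\gamma>0$ such that, for all large $n$, some valid t.o. plan with $n$ actions and durations of $O(n)$ bits has the following properties. No run shortens the execution by more than a fraction $\varepsilon$ within $2^{\gamma n}$ rounds. The greedy run eventually shortens it by a factor greater than $(1-\varepsilon)n$.*

**Proof:** Apply Lemma 4.5 with the identity map on one variable, $x=1$ and the largest admissible $k$. □

**Theorem 4.7** GID *and* ID *are PSPACE-complete. For every $0<\varepsilon<1$, it is PSPACE-hard to approximate within $(1-\varepsilon)n$ either the final length of the greedy run or the least length reached by any run.*

**Proof:** A run can be followed while storing only the current execution. Hence, GID is in PSPACE and ID is in NPSPACE = PSPACE.

For hardness, take a deterministic polynomial-space Turing machine with an input, and let halting configurations repeat. Write a configuration as a string, with the state attached to the scanned symbol. Use one variable for each position and each possible content of it. The next content of a position is determined by the contents of at most three positions, so the next value of each variable is a disjunction of terms.

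Add a first variable, initially 0, whose next value is the disjunction of itself and all variables that show an accepting state. Replace any empty disjunction by an extra variable that is initially 0 and copies itself. This gives a monotone map $F$ and an initial vector $x$. Choose $k$ polynomially large, so that $2^k$ exceeds the number of configurations. Then the first coordinate of $F^{2^k}(x)$ is 1 iff the machine accepts.

By Lemma 4.5, both lengths in the theorem are at most $K$ if the machine accepts. Otherwise, both are greater than $(1-\varepsilon)nK$. □

The factor is essentially the largest possible. Every length in a run lies between $\max_a d(a)$ and $\sum_a d(a)$, so the sequential execution is already within a factor $n$ of the best one.

**Corollary 4.8** *The following hold for the plans used in Theorems 4.6 and 4.7.*

1. *If $r$ occurs in a run, then every minimal deordering of $\langle A,\prec_r\rangle$ has the form $\langle A,\prec_V\rangle$. The lower bound in Theorem 4.6 thus applies to every algorithm that returns minimal deorderings.*
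2. *Let $\#$ consist of all producer–threat and consumer–threat pairs. Then every round returns an execution that respects $\#$, and is therefore a shortest such execution of the deordered plan.*

**Proof:** Let $\prec'$ be the order of a deordering and let $c$ consume $p$. The modal truth criterion (Bäckström, 1998, Theorem 7.3) says that some producer of $p$ precedes $c$, and that each threat $t$ satisfies either $c\prec't$ or $t\prec's\prec'c$ for some producer $s$. Since $p$ has at most one threat, a single producer meets both demands. Selecting these producers gives a validation structure $V$ with ${\prec_V}\subseteq{\prec'}$, and equality holds if the deordering is minimal. The second claim is part 4 of Lemma 4.5. □

## 5. Restricted Cases

The construction uses many different durations, and it lets producers overtake threats. Both features are necessary.

**Theorem 5.1** *If the durations take at most $\kappa$ different values, then at most $n^{\kappa+1}$ rounds of any run change the execution. If all durations are at most $D$, then at most $n^2D$ rounds do.*

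**Proof:** After the first round, every release time is the sum of the durations of at most $n-1$ actions. Such a sum has at most $n^\kappa$ possible values, and it is at most $(n-1)D$. A round that changes the execution decreases some release time and increases none. □

This argument depends on actions never being delayed. If the deordered plan may instead be sequenced in any way, then hardness returns without any durations at all.

**Theorem 5.2** *Given two valid t.o. plans with the same actions, initial state and goal, it is PSPACE-complete to decide whether the second can be obtained from the first by repeatedly taking a deordering and then a topological sorting of it.*

**Proof:** The topological sortings of a partial order are connected by swaps of adjacent actions. Conversely, two sequences that differ by one such swap are the only sortings of their intersection. The question is therefore whether the two plans are connected by adjacent swaps through valid sequences, which can be decided in NPSPACE.

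It is PSPACE-complete to decide whether two solutions of a 3-CNF formula are connected by single-variable flips through solutions (Gopalan, Kolaitis, Maneva, & Papadimitriou, 2009). Assume that no clause contains complementary literals. Use one atom for each clause and one goal atom for each variable, and let the initial state be empty. For each literal, introduce an action that produces the atom of its variable and the atoms of the clauses containing it. Add a pivot action that consumes all clause atoms and deletes all variable atoms.

A sequence is valid iff the set $S$ of literals before the pivot is consistent and meets every clause. Sequences with the same $S$ are connected, and a swap changes $S$ by at most one literal. The total assignments extending a valid $S$ form a connected set of solutions, and these sets are nested when $S$ changes by one literal. Conversely, the literals common to two adjacent solutions form a valid $S$. Hence, two solutions are connected iff the corresponding sequences are. □

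Now return to the loop of Section 4, and let a non-concurrency relation $\#$ be given. A *definite round* is a round where $\prec_V$ is extended with all pairs $a\prec_r b$ such that $a\#b$, and transitively closed, before the earliest execution is computed. All non-concurrent actions then keep their original order throughout the run.

Under simple concurrency, every pair of actions that generates $\prec_V$ is in $\#$. The extended order is then the same in every round, namely the output of the PRF algorithm (Bäckström, 1998, Section 7), so one round is enough. Under post-exclusion alone, repetition can help, but it ends quickly.

**Theorem 5.3** *Let $\#$ satisfy post-exclusion. Then $n$ greedy definite rounds give an execution $r_n$ such that $r_n(a)\le r^*(a)$ for every action $a$ and every execution $r^*$ reachable from $r_0$ by definite rounds. In particular, further definite rounds change nothing. For some plans, $n-1$ rounds are needed.*

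**Proof:** For a consumer $c$ of $p$, call a threat $t\ne c$ *early* if it precedes $c$ and *late* otherwise. By Observation 4.3, this does not change during a run. Let $Z(c,p)$ be the set of producers of $p$ that follow all early threats. By post-exclusion, this set does not change either. In any reachable execution, a producer is safe iff it is in $Z(c,p)$ and precedes $c$.

Number the actions $a_1,\dots,a_n$ by non-decreasing $r^*$. It will be shown by induction that $r_i(a_i)\le r^*(a_i)$. Assume that $r_{i-1}(a_i)>r^*(a_i)$, since otherwise there is nothing to prove. By the induction hypothesis, every $b\prec_{r^*}a_i$ finishes by time $r^*(a_i)$ in $r_{i-1}$.

The actions ordered directly before $a_i$ in round $i$ are of three kinds:

- actions non-concurrent with $a_i$, which include the early threats that $a_i$ must follow as a supporter;
- consumers for which $a_i$ is a late threat;
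- supporters of $a_i$.

Those of the first two kinds precede $a_i$ also in $r^*$. For the third kind, each $p\in pre(a_i)$ has some $s\in Z(a_i,p)$ with $s\prec_{r^*}a_i$. This $s$ finishes by $r^*(a_i)$ in $r_{i-1}$, so it is safe there, and the greedy supporter finishes no later. Hence, all these actions finish by $r^*(a_i)$ in $r_{i-1}$, and thus in $r_i$. This completes the induction.

For the last claim, take actions $a_1,\dots,a_{n-1}$ of duration 1 and an action $b$ of duration $n$, with $\#$ empty. For $i\ge2$, let $a_i$ consume an atom produced only by $b$ and $a_{i-1}$. Start from $\langle b,a_{n-1},\dots,a_1\rangle$. The first round moves $a_1$ to time 0 and the other $a_i$ to time $n$. After that, round $i$ moves only $a_i$, to time $i-1$. □

## 6. Related Work

Deordering, reordering, definiteness and the two conditions on $\#$ are taken from Bäckström (1998), who proved the NP-completeness results mentioned in the introduction. Aghighi and Bäckström (2017) refined that analysis using parameterised complexity. Bercher and Olz (2020) proved NP-completeness of deordering for minimum length in the setting of ordinary partial-order and causal-link plans. Muise, Beck and McIlraith (2016) and Say, Cire and Beck (2016) compute optimally flexible orderings with MaxSAT and integer programming. All of these concern one modification of the order.

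The closest precedent for a single round is the work of Do and Kambhampati (2003), who turn a scheduled plan into an order-constrained one, both greedily and by optimisation. Block deordering and block substitution (see Noor & Siddiqui, 2024) are iterative, but they change the plan representation or the set of actions.

The proof of Theorem 5.3 amounts to observing that definite rounds leave a fixed system of AND/OR precedence constraints. Earliest executions of such systems are known to be computable in polynomial time for positive durations (Möhring, Skutella, & Stork, 2004), and the induction is the familiar Bellman–Ford argument. Theorem 5.2 is a direct encoding of the connectivity problem of Gopalan et al. (2009).

That the outcome of a simple improvement procedure can be PSPACE-complete is known for local search (Papadimitriou, Schäffer, & Yannakakis, 1990) and for the simplex method (Fearnley & Savani, 2015). The overall design in Appendix A, an exponential clock driving two alternating copies of a circuit, follows the latter work. The levels of the clock cooperate through handshakes of the kind used in asynchronous circuits (Sutherland, 1989). The new part is to realise these with causal links, when actions can only move earlier, and in such a way that no choice of supporters can skip a step.

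## 7. Discussion

Theorem 4.6 is not a defect of the greedy rule. It holds for every way of choosing supporters, however much computation is spent on the choice. It also shows that a lack of progress is no evidence that the loop is finished, since stopping after any polynomial number of rounds can lose a factor of almost $n$.

The results give a reason for keeping actions with opposite effects ordered even when validity does not require it. Theorem 5.3 then guarantees fast convergence. The price is that improvements like the one in Section 2 are lost.

The hard plans are artificial, and Theorem 5.1 shows that their large durations cannot be avoided. One question left open is whether the exponent in that theorem must grow with $\kappa$. Another is whether the loop is equally hard to predict when the *latest* safe producer is always selected.

## 8. Conclusions

This article has analysed the loop that alternates deordering by causal links with earliest scheduling. With binary durations, the loop can require exponentially many rounds under every choice of causal links. Its outcome is PSPACE-complete to decide, and it is PSPACE-hard to improve on the trivial approximation by any constant factor. The number of rounds that change the execution is polynomial if the durations are small or take a bounded number of values. For the greedy rule it is at most $n$ if actions with opposite effects keep their order.

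## Appendix A

This appendix proves Lemma 4.5. The plan consists of a long chain of actions, the *payload*, followed by a *machine* with levels $0,\dots,k$. Each level has two actions, its *hands*, which take turns in jumping past each other to earlier times. Level $j+1$ makes two jumps for each jump of level $j$, and each jump of level $k$ applies $F$ once. A positive final result releases a *key* action, which makes the payload parallel.

### A.1 The Construction

The initial state is empty. Every action produces a goal atom of its own, so none is redundant. All atoms introduced below are new and are used only as stated. Write $\bar\alpha=1-\alpha$ and $M=2^k-1$.

**Arcs.** An *arc* from $a$ to $a'$ with lag $\lambda>d(a)$ is an extra action of duration $\lambda-d(a)$. It consumes an atom produced by $a$ and produces an atom consumed by $a'$. It thus imposes $r(a')\ge r(a)+\lambda$ in every round.

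**Cells.** A *cell* has two atoms $p,q$ and the following actions:

- $t$, of duration 1, which produces $\neg p$ and $q$;
- $y$, of duration 2, which produces $p$;
- one or more actions $w$, of duration 1, which consume $q$ and produce $p$;
- $c$, of duration 1, which consumes $p$.

Every $w$ follows $t$. The action $t$ will precede $c$ in the initial plan, so every round orders $t$ before the supporter of $c$. The cell is *closed* if this supporter is $y$, and *open* if it is some $w$.

**Levels.** The machine has an origin $o$ and, on each level $j$, hands $h_{j,0}$ and $h_{j,1}$, all of duration 1. Its cells are as follows.

- Each level $j<k$ has four *clock cells* $(j,\alpha,\beta)$, where $\alpha,\beta\in\{0,1\}$, with one $w$ each. The hand $h_{j+1,\beta}$ consumes an atom produced by the $y$ actions of the cells $(j,0,\beta)$ and $(j,1,\beta)$.
- Level $k$ has *data cells* $(k,\alpha,i)$, where $\alpha\in\{0,1\}$ and $1\le i\le\nu$. Such a cell has one action $w_T$ for each term $T$ of $F_i$.
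- Level $k$ also has the *key cell*, with actions $t^*,y^*,w^*,c^*$.

The cells $(j,\alpha,\cdot)$ form *bank* $\alpha$ of level $j$. The key cell belongs to no bank.

**Counters.** Let $L_j=2^{k-j+3}$, $\delta_j=1/L_j$, $O_0=L_0$ and $O_{j+1}=O_j+L_j$. The *base* $b$ of the clock cell $(j,\alpha,\beta)$ is $O_{j+1}-\beta L_{j+1}$. Every cell on level $k$ has base $O_{k+1}$. Put $H(h_{j,\alpha})=O_j$ and, in a cell with base $b$,

$$H(t)=b-3,\qquad H(y)=H(w)=b-2,\qquad H(c)=b.$$

The *counter* $\xi(a)$ of a hand or cell action $a$ on level $j$ is the real number defined by

$$r(a)=r(o)+H(a)-\xi(a)L_j .$$

A higher counter thus means an earlier time. Within a cell on level $j$,

$$y\text{ is safe iff }\ \xi(c)\le\xi(y)\le\xi(t),\qquad w\text{ is safe iff }\ \xi(c)\le\xi(w)+\delta_j. \tag{1}$$

Furthermore, $w$ finishes before $y$ iff $\xi(w)+\delta_j>\xi(y)$. The $y$ of the cell $(j,\alpha,\beta)$ is safe for $h_{j+1,\beta}$ iff $\xi(h_{j+1,\beta})\le2\xi(y)+\beta$.

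Table 2 lists the arcs and the constraints they impose on the counters. Primes refer to the cell in which the arc starts. Every base on level $j$ lies in $[O_j+8,\,O_j+L_j]$, so all lags are at least 4 and the arcs are well defined.

| Target | Arc | Lag | Constraint |
|---|---|---|---|
| level 0 | $o\to h_{0,\alpha}$ | $O_0+\alpha L_0$ | $\xi(h_{0,\alpha})\le-\alpha$ |
| clock cell $(j,\alpha,\beta)$ | $h_{j,\alpha}\to y$ | $b-2-O_j$ | $\xi(y)\le\xi(h_{j,\alpha})$ |
| | $h_{j,\bar\alpha}\to t$ | $b-3-O_j+L_j$ | $\xi(t)\le\xi(h_{j,\bar\alpha})-1$ |
| | $h_{j,\alpha}\to w$ | $b-2-O_j+2L_j$ | $\xi(w)\le\xi(h_{j,\alpha})-2$ |
| | $c'\to w$, for each cell in bank $\beta$ of level $j+1$ | $O_{j+1}+2L_{j+1}-b'-2$ | $2\xi(w)+4+\beta\le\xi(c')+2$ |
| | $y'\to w$, for each cell in bank $\bar\beta$ of level $j+1$, if $j+1<k$ | $O_{j+1}+3L_{j+1}-b'$ | $2\xi(w)+4+\beta\le\xi(y')+1$ |
| data cell $(k,\alpha,i)$ | $h_{k,\alpha}\to y$ | 6 | $\xi(y)\le\xi(h_{k,\alpha})$ |
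| | $h_{k,\bar\alpha}\to t$ | 5 | $\xi(t)\le\xi(h_{k,\bar\alpha})$ |
| | $y'\to w_T$, for each cell $(k,\bar\alpha,i')$ with variable $i'$ in $T$ | 4 | $\xi(w_T)\le\xi(y')-\frac12$ |
| key cell | $o\to t^*$ | $O_{k+1}-3-8(M-1)$ | $\xi(t^*)\le M-1$ |
| | $y'\to w^*$, for the cell $(k,1,1)$ | 8 | $\xi(w^*)\le\xi(y')-1$ |

Table 2: The arcs of the machine.

**Payload.** Let the machine, including its arcs, have $n'=O(k+|F|)$ actions of total duration $W$. Put $g=\lceil2/\varepsilon\rceil$, $D=gW$ and $N=n-n'$. Choose the constant $C$ so that $N\ge gn'$.

The payload consists of actions $z_1,\dots,z_N$ of duration $D$. For $i\ge2$, the action $z_i$ consumes an atom produced by $z_{i-1}$ and by the key $y^*$. The origin $o$ consumes an atom produced by $z_N$.

Put $\Lambda=ND$ and $K=D+W$. Then $\Lambda\ge(1-\varepsilon)(ND+W)$ and

$$\Lambda/K\ \ge\ n/(1+1/g)^2\ >\ (1-\varepsilon)n .$$

The initial total order is defined in Lemma A.4.

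### A.2 Regular States

A *state* is a choice $V$ of supporters together with the earliest execution of $\prec_V$. In a state, every counter is as high as the predecessors of the action permit. Hence, $\xi(h_{0,\alpha})=-\alpha$, and the constraint on each $t$ holds with equality. In a cell in bank $\alpha$ of level $j$,

$$\begin{aligned}
&\text{if closed:} && \xi(y)=\min\{\xi(h_{j,\alpha}),\xi(t)\}, && \xi(c)=\xi(y);\\
&\text{if open, with supporter }w: && \xi(y)=\xi(h_{j,\alpha}), && \xi(c)=\xi(w)+\delta_j.
\end{aligned}\tag{2}$$

If $y$ is the supporter of $h_{j+1,\beta}$, then

$$\xi(h_{j+1,\beta})=2\xi(y)+\beta. \tag{3}$$

Consider a state where the key cell is closed and each $z_i$ with $i\geq 2$ is supported by $z_{i-1}$, so that $r(o)=\Lambda$. Such a state is *regular* if it satisfies the conditions R1, R2 and R3 below.

**R1.** On each level $j$, the hands have counters $m_j$ and $m_j-1$ for some integer $m_j$, and $\xi(h_{j,\alpha})\equiv\alpha\pmod2$.

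**R2.** In each open clock cell $(j,\alpha,\beta)$, it holds that $\xi(w)=\xi(h_{j,\alpha})-2$.

Bank $\alpha$ of level $j$ is *active* if $\alpha\equiv m_j\pmod2$, and *passive* otherwise. The *current vector* has a 1 in position $i$ iff the $i$th active data cell is open. An action $w_T$ in a passive data cell is *true* if the current vector satisfies $T$, and *false* otherwise. R1, R2 and equations (2) give the counters in Table 3.

| Cell | $\xi(t)$ | $\xi(y)$, closed | $\xi(y)$, open | $\xi(w)$ |
|---|---|---|---|---|
| active clock | $m-2$ | $m-2$ | $m$ | at most $m-2$, with equality if open |
| passive clock | $m-1$ | $m-1$ | $m-1$ | at most $m-3$, with equality if open |
| active data | $m-1$ | $m-1$ | $m$ | $m-\frac32$ |
| passive data | $m$ | $m-1$ | $m-1$ | $m-\frac12$ if true, $m-\frac32$ if false |

Table 3: Counters on a level with $m_j=m$.

A level $j<k$ is *ready* if its active cells are open and its passive cells are closed. Level $k$ is ready if $\xi(c)\ge m_k-1$ in all its passive cells. Let $\pi_j=m_j+1$ if level $j$ is ready, and $\pi_j=m_j$ otherwise.

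**R3.** In each clock cell $(j,\alpha,\beta)$, it holds that $2\xi(y)+\beta\le\pi_{j+1}$.

Since $m_0=0$ and (3) gives $m_{j+1}\le2m_j+1$, every regular state has $m_k\le M$.

**Lemma A.1** *Suppose that R1 holds, and that R2 holds on level $j+1$. Consider an active clock cell $(j,\alpha,\beta)$, and let $m=m_j$ and $\mu=2m+\beta$. If $\mu\le\pi_{j+1}$, then $\xi(w)=m-2$. Otherwise, $\xi(w)+\delta_j<m-2$.*

**Proof:** Let $G$ be the least right-hand side among the constraints that level $j+1$ imposes on $w$. Both $t$ and $h_{j,\alpha}$ bound $\xi(w)$ by $m-2$, so

$$\xi(w)=m-2+\min\{0,(G-\mu)/2\}.$$

Let $m'=m_{j+1}$. Table 3, equations (2) and $\delta_{j+1}\le1/8$ give three cases for bank $\beta$ of level $j+1$.

- If it is active, then $m'\le G\le m'+1$, and $\mu-m'$ is even.
- If it is passive and the level is ready, then $m'+1\le G\le m'+2$, and $\mu-m'$ is odd.
- If it is passive and the level is not ready, then $m'-1\le G\le m'+5/8$, and $\mu-m'$ is odd.

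In each case, $G\ge\mu$ if $\mu\le\pi_{j+1}$, and $G\le\mu-3/8$ otherwise. The lemma follows, since $\delta_j\le1/16$. □

The choices available in a regular state can now be read off from (1), Table 3 and Lemma A.1.

- **(a)** In an open active cell, $y$ is not safe, so the cell stays open.
- **(b)** In a closed passive clock cell or a closed active data cell, no $w$ is safe, so the cell stays closed.
- **(c)** In an open passive clock cell, $y$ is safe and finishes before $w$. A greedy round closes the cell.
- **(d)** In a closed active clock cell $(j,\alpha,\beta)$, the action $w$ is safe iff $2m_j+\beta\le\pi_{j+1}$. It then finishes before $y$, so a greedy round opens the cell.
- **(e)** In a passive data cell, a greedy round selects a true $w_T$ if there is one, and $y$ otherwise. If level $k$ is ready, then no false $w_T$ is safe.
- **(f)** For a hand on a level $j\geq1$, a greedy round selects the producer with the higher counter.
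- **(g)** In the key cell, $\xi(y^*)=\xi(c^*)=M-1$. The action $w^*$ is safe iff the $y$ of the cell $(k,1,1)$ has counter $M$, that is, iff $m_k=M$ and the current vector has first coordinate 1. It then finishes before $y^*$, so a greedy round opens the cell.

Finally, $y^*$ follows the whole payload, so it is not safe for any $z_i$.

### A.3 The Effect of a Round

A level *rests* in a round if its hands keep their counters. It *advances* if its passive hand goes from $m_j-1$ to $m_j+1$ while its active hand keeps its counter.

**Lemma A.2** *Consider a round that starts in a regular state, with current vector $v$, and keeps the key cell closed.*

1. *Each level either rests, or was ready and advances. The new state is regular.*
2. *If level $k$ rests, then the current vector is unchanged. If it advances, then the new vector is coordinatewise at most $F(v)$, with equality if the round is greedy.*

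**Proof:** Since $r(o)$ is unchanged, no counter decreases. Below, $m_j$ and $\pi_j$ denote the values before the round.

Level 0 rests. Suppose that level $j<k$ rests, or was ready and advances, and let $m=m_j$.

If it advances, then by (a) and (b) none of its cells is opened or closed. By (2), the formerly active cells still have $\xi(y)=m$. The formerly passive ones have $\xi(y)=\min\{m+1,m-1\}=m-1$. Hence, no $y$ on this level moves.

If it rests, then a $y$ moves only if its cell $(j,\alpha,\beta)$ is active and is opened in this round, in which case its counter goes from $m-2$ to $m$. By (d), this requires $2m+\beta\le\pi_{j+1}\le m_{j+1}+1$. Before the round, therefore,

$$\xi(h_{j+1,\beta})\ \ge\ m_{j+1}-1\ \ge\ 2m+\beta-2\ >\ 2(m-2)+\beta,$$

so this $y$ was not safe for $h_{j+1,\beta}$.

In both cases, each hand $h_{j+1,\beta}$ is supported by a $y$ that does not move. By (3) and R3, its new counter has parity $\beta$ and is at most $\pi_{j+1}$. Hence, level $j+1$ rests, or was ready and advances. By induction this holds for all levels, and R1 is preserved.

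For R2, consider a clock cell $(j,\alpha,\beta)$ that is open after the round. The hand $h_{j,\alpha}$ has not moved, since the cells in the bank of a moving hand are closed. The equality $\xi(w)=\xi(h_{j,\alpha})-2$ held before the round, by R2 or by (d) and Lemma A.1. The counter of $w$ cannot decrease, and the arc from $h_{j,\alpha}$ prevents it from increasing.

For R3, note that no $\pi_j$ decreases. Indeed, a ready level that rests stays ready, by (a) and (b) if $j<k$, and because counters do not decrease if $j=k$. R3 is thus preserved for each $y$ that does not move, and it follows from (d) for each $y$ that does.

If level $k$ rests, then the current vector is unchanged by (a) and (b). If it advances, then it was ready, and its passive cells become active. By (e), the $i$th of these can be open only if some term of $F_i$ is true under $v$. A greedy round makes it open exactly in that case. □

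**Lemma A.3** *If a greedy round does not change the execution of a regular state, then $m_k=M$.*

**Proof:** The switches in (c) and (d) would each increase a counter, so neither is available. In particular, all passive clock cells are closed. By (e), level $k$ is ready. By (f), $m_{j+1}$ is the maximum of $2\xi(y)+\beta$ over the cells $(j,\alpha,\beta)$ of level $j$.

Suppose that level $j+1$ is ready, and let $m=m_j$. The passive cells of level $j$ give $m_{j+1}\ge2m-1$, so $\pi_{j+1}\ge2m$. By (d), the active cell with $\beta=0$ must be open. This gives $m_{j+1}\ge2m$ and $\pi_{j+1}\ge2m+1$, so the active cell with $\beta=1$ is open too. Hence, level $j$ is ready and $m_{j+1}=2m_j+1$.

By downward induction, this holds for all $j<k$. Since $m_0=0$, it follows that $m_k=2^k-1$. □

### A.4 Starting and Ending

**Lemma A.4** *There is a valid t.o. plan, computable in polynomial time, from which every first round leads to the same regular state, with $m_k=-1$ and current vector $x$.*

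**Proof:** Define a choice $V_0$ of supporters as follows.

- Each $z_i$ with $i\geq2$ is supported by $z_{i-1}$.
- Each hand $h_{j+1,\beta}$ is supported by the $y$ of the cell $(j,1,\beta)$.
- The clock cells $(j,1,\beta)$ with $j\ge1$ are open.
- The data cells $(k,1,i)$ with $x_i=1$ are open, with any $w_T$ as supporter.
- All other cells are closed.

Order each $t$ before the supporter in its cell. The resulting relation $\prec_{V_0}$ is acyclic, since all its constraints go forward in the following list: the payload; the origin; the hands, $t$ actions and $y$ actions of level $j$, for $j=0,\dots,k$; and the $w$ and $c$ actions of level $j$, for $j=k,\dots,0$. Let $r_1$ be its earliest execution.

Going down the levels, (2) and (3) give $m_j=-1$ for all $j\ge1$. In the clock cells, they give $\xi(y)=-1$ in bank 1 and $\xi(y)=-2$ in bank 0. Hence, R1 holds and the current vector is $x$. All levels $j\ge1$ are ready, so $\pi_j=0$ for these, and R3 holds. R2 follows from Lemma A.1, applied for $j=k-1,\dots,1$ in turn. The state is thus regular.

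Sort the actions by their release times in $r_1$. Then move every $w$ that is not a supporter to the end. Such a $w$ has no successors in $A$, so the sequence is a topological sorting of $\prec_{V_0}$, and it is valid.

No producer other than those selected by $V_0$ is safe in this sequence. An unselected $w$ follows its $c$. The $y$ of an open cell has $\xi(y)\ge\xi(t)+1$, so it comes before its $t$. The unselected producer for $h_{j+1,\beta}$ is released $L_j-2$ time units after that hand in $r_1$. The key follows the payload. Hence, $V_0$ is the only validation structure for the sequential execution. □

**Proof of Lemma 4.5:** Use the plan of Lemma A.4. By Lemma A.2, the states of any run are regular from the first round until the key cell is opened. The sequential execution and all regular states have length at least $\Lambda$.

By (g), the key cell can be opened only when $m_k=M$. This takes $2^k$ advances of level $k$, at most one in each round, which proves part 1.

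After these advances, the current vector is at most $F^{2^k}(x)$, by Lemma A.2 and the monotonicity of $F$. If the first coordinate of $F^{2^k}(x)$ is 0, then the key cell is never opened. This proves part 2.

Suppose instead that this coordinate is 1. If the greedy run never opened the key cell, it would become constant in a regular state. By Lemmas A.2 and A.3, this state would have $m_k=M$ and current vector $F^{2^k}(x)$, contradicting (g). Hence, the key cell is opened. The key $y^*$ then has no predecessors in $A$ and moves to time 0.

In the next round, the key cell stays open, since $y^*$ precedes $t^*$. The key is now safe for every $z_i$ with $i\ge2$, and it finishes before $z_{i-1}$, so it is selected. No chain of the resulting order contains two payload actions. The length is therefore at most $D+W=K$, which proves part 3.

For part 4, the only pairs to consider consist of the action $t$ of a cell and another action in that cell. The actions $w$ and $c$ always follow $t$. Equations (2) and (3) hold in every state, regular or not. They show that $t$ and $y$ have integer counters in every clock and data cell. If $\xi(y)\le\xi(t)$, then $y$ follows $t$. Otherwise, $y$ finishes at least $L_j-3$ time units before $t$ is released. Finally, $y^*$ either follows $t^*$ or finishes at time 2, before the origin is released. □
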